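\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\addr}{\mathrm{addr}}
\newcommand{\stage}[1]{\medskip\noindent{\bf Stage #1:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\smallbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Constant-Slowdown Simulations of an EREW PRAM\\
on Faulty Shared Memory and on Distributed Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We simulate an ideal EREW PRAM, with $n$ processors and $M\ge n$ cells, on two $n$-processor machines that allow concurrent reads and resolve concurrent writes arbitrarily. All time bounds hold after a one-time preprocessing.

The first machine is a PRAM with $m\ge C(M+n\log^2n)$ cells, for a constant $C$. Constant fractions of its processors and cells, adding up to less than $1$, have static detectable faults in worst-case positions. It simulates $T$ steps deterministically in time $\cO((T+\log n)(1+\log\frac Mn))$, so the slowdown is constant when $M=\cO(n)$ and $T\ge\log n$. With two random numbers, the expected time is $\cO(T+\log n)$ for every $M$.

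The second machine is a distributed memory machine, a constant fraction of whose nodes may be faulty. For $M$ and $T$ polynomial in $n$, it simulates $T$ steps in expected time $\cO(T+\log n)$. The best earlier slowdown was $\cO(\log\log\log n\,\log^*n)$, even without faults.
\end{abstract}

\section{Introduction}

A parallel computer that retains a constant fraction of its components should ideally retain a constant fraction of its speed. Known simulations on a PRAM with faulty memory fall short of this. Chlebus, G\k{a}sieniec and Pelc~\cite{CGP} gave a deterministic simulation with slowdown $\cO(\log m)$ on a faulty machine with $n$ processors and $m$ cells. Randomization and concurrent access reduce the slowdown to $\cO(\log^*n)$~\cite{GI}, and to a constant if $n\log n$ processors are available~\cite{CGI94}. There is a similar gap when shared memory is simulated on a distributed memory machine (DMM), where the best known delay is $\cO(\log\log\log n\,\log^*n)$ even if nothing is faulty~\cite{CMS}.

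These simulations complete a step before starting the next one. Most requests of a step are easy to serve, but the step lasts as long as its slowest request. We show that, for programs with exclusive memory access, there is no need to wait for the slow requests. Consider $T$ steps of an EREW PRAM with $n$ processors and $M\ge n$ cells. We obtain the following running times after preprocessing.

\begin{enumerate}
\item Take an Arbitrary CRCW PRAM with $n$ processors, $m\ge C(M+n\log^2n)$ cells, and faults as in~\cite{CGP}. A deterministic simulation takes time $\cO((T+\log n)(1+\log\frac Mn))$ (Theorem~\ref{t-det}).
\item On the same machine, one random affine relabeling of addresses gives expected time $\cO(T+\log n)$ (Theorem~\ref{t-rand}). If $M\ge n\log^2n$ and $T\ge\log n$, the overhead is thus constant in time, processors and memory simultaneously.
\item On an Arbitrary DMM with $n$ nodes, a constant fraction of them faulty, a randomized simulation takes expected time $\cO(T+\log n)$, for $M$ and $T$ polynomial in $n$ (Theorem~\ref{t-dmm}).
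\end{enumerate}

The simulations always give correct results. Their slowdown is amortized over $\log n$ steps. They need exclusive access in the simulated program and concurrent access in the simulating machine. So they do not subsume~\cite{CGP}, which covers EREW simulators and CRCW programs, or~\cite{CMS}, which covers CRCW programs.

\medskip\noindent{\bf Overview of the simulation.}
The simulations share one mechanism and differ in how they schedule it.

\smallskip\noindent{\sc Tentative computation:}
\begin{quote}
Every simulated processor has its own clock and runs ahead on values that may be wrong. When a late access invalidates a value, the clock of its reader is set back. A processor with clock $\tau$ has weight $K^{-\tau}$, for a large constant $K$. Since the true computation has exclusive access, errors multiply by at most an absolute constant per step. It follows that misled processors carry only an $\cO(1/K)$ fraction of the weight. It is then enough to serve a constant fraction of the weight in each round.
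\end{quote}

\noindent{\sc Scheduling:}
\begin{quote}
On faulty memory, a few addresses take many probes to locate. A hierarchy of expanders gives lagging processors teams of helpers that grow with the lag. On distributed memory, wrong requests may depend on the hash functions, so withdrawing them may congest a module. Withdrawals therefore take effect in a buffer, which is emptied later.
\end{quote}

\noindent{\bf Related work.}
Memory faults in a PRAM were first studied by Chlebus, Gambin and Indyk~\cite{CGI94}. Indyk~\cite{Indyk} introduced word-level operations to this setting. Simulations on faulty DMMs appear in~\cite{BMS,CGI96}. For the fault-free DMM, doubly logarithmic delay was obtained by Karp, Luby and Meyer auf der Heide~\cite{KLM} and by Dietzfelbinger and Meyer auf der Heide~\cite{DM}. The triply logarithmic bound is due to Czumaj, Meyer auf der Heide and Stemann~\cite{CMS}. They also proved a lower bound of $\Omega(\log\log\log n/\log\log\log\log n)$ for a broad class of step-by-step simulations. Our simulation lies outside this class. Like~\cite{DM}, it keeps three hashed copies of each cell and uses the majority rule of Upfal and Wigderson~\cite{UW}.

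Local clocks with rollback are Jefferson's Time Warp~\cite{Jef}. Lubachevsky, Shwartz and Weiss~\cite{LSW} analyzed cascades of rollbacks under stochastic assumptions. Kedem et al.~\cite{KPRS} used tentative executions to obtain constant amortized expected slowdown for random processor faults and reliable memory. Overlapping of steps gives constant slowdown on faulty arrays~\cite{Cole}, where the communication pattern is fixed in advance. Here the pattern depends on the data, and wrong values may change it arbitrarily. Our use of expanders borrows from the halvers of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS} and from Upfal's potential argument for routing~\cite{Upfal}. Letting helpers mark the losers of a write conflict is a standard device, see e.g.~\cite{CDHR}.

Section~\ref{model} defines the machines, and Section~\ref{tentative} develops tentative computations. Sections~\ref{prep} and~\ref{proper} treat the faulty PRAM. Section~\ref{dmm} treats the DMM and does not depend on those two sections.

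\section{Model of Computation}\label{model}

All machines are synchronous, and $n$ is sufficiently large. A word holds a sufficiently large constant number of addresses. Arithmetic, Boolean operations and shifts take unit time. Hence the highest and the lowest set bit of a word can be found in constant time~\cite{FW}. A randomized processor can draw a uniform integer from a given range in unit time.

The simulated machine, or \emph{guest}, is a deterministic EREW PRAM with $n$ processors and $M\ge n$ cells. A processor state consists of $\cO(1)$ words. In one step, a processor in state $q$ reads the value $x$ of cell $\addr(q)$, computes $(q',y)=\delta(q,x)$, writes $y$ to the same cell, and enters state $q'$. In the guest's own run, the $n$ cells of each step are distinct. Every EREW program takes this form at a constant-factor cost, with idle processors using private dummy cells.

The functions $\addr$ and $\delta$ are computable in constant time. We extend them arbitrarily to all arguments. The guest's memory starts blank, and its input is part of the initial states. We assume that these states have been delivered to the simulator; see~\cite{CGP} for delivery in the presence of faults.

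The \emph{faulty PRAM} has $n$ processors and $m$ shared cells. At most $f_pn$ processors and $f_sm$ cells are faulty, for constants with $f_p+f_s<1$. The faults are arbitrary and are fixed before the computation. A faulty processor does nothing, and an access to a faulty cell is reported as failed. An operational processor has $\cO(1)$ reliable registers. Concurrent reads are allowed. Among concurrent writes to a cell, an arbitrary one succeeds. We use the following result of~\cite{CGP}, valid when $m/n$ exceeds a suitable constant.

\begin{quote}
In deterministic time $\cO((\frac mn+\log n)\log n)$, the faulty PRAM can select and number consecutively $\Theta(n)$ operational processors. These can then simulate an ideal PRAM with $n$ processors and $\Theta(m)$ cells with slowdown $\cO(\log m)$.
\end{quote}

The \emph{DMM} has $n$ nodes. A node is a processor with an initially blank private memory of polynomial size and a \emph{window} of $\cO(1)$ words. In one step, a node may read or write any window. Concurrent reads are allowed, and among concurrent writes an arbitrary one succeeds. This is the Arbitrary variant of the model~\cite{DM,CMS}. Up to $fn$ nodes may be faulty from the start, for a constant $f<1$. They do nothing, and accesses to their windows are reported as failed.

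On either machine, $\Theta(n)$ numbered processors can play the roles of $\cO(n)$ processors with constant slowdown. The same holds for windows. We use this freely.

\section{Tentative Computations}\label{tentative}

The guest's run is cut into \emph{epochs} of $W=\lceil\log_2n\rceil$ steps. Fix an epoch and number its steps $1,\dots,W$. The correct states and cell contents are available at its start. We call these contents \emph{base values}. The word \emph{true} always refers to the guest's own run.

For each guest processor $p$, the simulator keeps a \emph{clock} $\tau(p)\ge1$ and states $q(p,1),\dots,q(p,W+1)$. It also keeps a set of \emph{entries}. An entry $(c,s,p,y)$ asserts that its \emph{owner} $p$ leaves value $y$ in cell $c$ at step $s$. There is at most one entry for each pair $(c,s)$ and for each pair $(p,s)$. Initially there are no entries, all clocks equal $1$, and the states $q(p,1)$ are true.

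The entries of a cell are ordered by their steps. The \emph{value of $c$ before $s$} is the value in the last entry of $c$ with step less than $s$, or the base value if there is no such entry. An entry $(c,s,p,y)$ is \emph{settled} if $\tau(p)\ge2s$.

A processor with clock $r$ is said to be in \emph{row} $r$. Its \emph{move} adds $1$ to its clock and is of one of three kinds.

\begin{description}
\item[Retraction.] If $r=2s-1$ and $p$ owns an entry for step $s$, then this entry is deleted.
\item[Execution.] Suppose $r=2s\le2W$ and $p$ owns no entry for step $s$. Let $c=\addr(q(p,s))$. The move is possible only if $c$ has no entry for step $s$. It sets $(q(p,s+1),y)=\delta(q(p,s),x)$, where $x$ is the value of $c$ before $s$, and creates the entry $(c,s,p,y)$.
\item[Void move.] In all other cases, only the clock changes.
\end{description}

The computation proceeds in \emph{rounds}. The row of a processor in a round is its row at the start of the round. First some processors move, with the non-void moves made at distinct cells. Then some \emph{alerts} take effect. An alert from row $r$ to $p'$ replaces $\tau(p')$ by $\min\{\tau(p'),r+1\}$. Any alerts are allowed, and the following ones are required.

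\begin{quote}
{\bf Alert rule.} Suppose a non-void move in row $r$ concerns cell $c$ and step $s$, and the first entry of $c$ after step $s$ is settled. Then the owner of that entry receives an alert from a row at most $r$.
\end{quote}

\begin{lemma}\label{l-inv}
The following hold after every round.
\begin{enumerate}
\item[(a)] If $s\le W$ and $\tau(p)>2s$, then $p$ owns an entry for step $s$.
\item[(b)] A settled entry has been settled since its creation, and its predecessor has not changed since then.
\item[(c)] A settled entry $(c,s,p,y)$ satisfies $c=\addr(q(p,s))$ and $(q(p,s+1),y)=\delta(q(p,s),x)$, where $x$ is the value of $c$ before $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clocks increase in unit steps. A move in row $2s$ leaves $p$ with an entry for step $s$, and this entry can be deleted only in row $2s-1$. This gives (a).

An unsettled entry is deleted before its owner reaches row $2s$ again, so it never becomes settled. The predecessor of an entry for step $s$ can change only by a move in a row at most $2s-2$. If the entry is settled, the alert rule then lowers its owner's clock below $2s$. This gives (b).

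The equations in (c) hold when the entry is created. While it stays settled, $p$ executes neither step $s-1$ nor step $s$, and $x$ is unchanged by (b).
\end{proof}

Processor $p$ is \emph{exact at $s$} if $\tau(p)>2s$ and both its entry for step $s$ and the state $q(p,s+1)$ are true. All processors are exact at $0$. A cell is \emph{clean before $s$} if its entries for steps less than $s$ are precisely the true ones. Processor $p$ is \emph{irregular} if its move is an execution of a step $s$ and one of the following holds:
\begin{enumerate}
\item[(i)] $p$ is not exact at $s-1$;
\item[(ii)] the true cell of $p$ at step $s$ is not clean before $s$;
\item[(iii)] that cell has an entry for step $s$.
\end{enumerate}
All other processors are \emph{regular}. The move of a regular processor is possible, and a regular execution is at the true cell. Hence the non-void moves of regular processors in one row are at distinct cells.

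Let $K\ge4$ be an integer. The \emph{weight} of $p$ is $K^{-\tau(p)}$, and $\Psi$ denotes the total weight.

\begin{lemma}\label{l-weight}
The following hold after every round.
\begin{enumerate}
\item[(a)] If all clocks exceed $2W$, then all entries and states are true.
\item[(b)] The irregular processors weigh at most $8\Psi/K$ in total.
\item[(c)] Consider any relation of \emph{obstruction} in which a processor obstructs at most $b$ processors in each higher row, an irregular processor also obstructs at most $b$ in its own row, and nobody else is obstructed. Then the obstructed processors weigh at most $10b\Psi/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_r$ be the number of clocks less than $r$. Let $u_s$ be the number of processors not exact at $s$, and let $U_s=u_1+\dots+u_s$.

A processor that is not exact at a step accounts for at most one false entry and one missing true entry of that step. So at most $2U_{s-1}$ cells are not clean before $s$. By Lemma~\ref{l-inv}, $p$ is exact at $s$ provided that $\tau(p)>2s$, $p$ is exact at $s-1$, and its true cell is clean before $s$. Since the true cells of a step are distinct,
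\[
u_s\le d_{2s+1}+u_{s-1}+2U_{s-1},\qquad\text{and so}\qquad U_s\le d_{2s+1}+4U_{s-1}.
\]
If all clocks exceed $2W$, this yields $U_W=0$ and proves (a).

Consider row $r=2s$. Condition (i) holds for at most $u_{s-1}$ processors, and (ii) for at most $2U_{s-1}$. In (iii), the entry belongs to another processor $p'$ and is not at the true cell of $p'$. By Lemma~\ref{l-inv}(c), either $\tau(p')<2s$ or $p'$ is not exact at $s-1$. Distinct processors $p$ give distinct $p'$. So the number of irregular processors in row $r$ is at most
\[
d_{2s}+4U_{s-1}\le d_{2s}+\sum_{j<s}4^{s-j}d_{2j+1}\le2\sum_{i\le r}2^{r-i}d_i .
\]
A processor in row $h<r$ contributes less than $2\cdot2^{r-h}$ to the last expression, and the other processors contribute nothing. Thus the irregular processors weigh at most $2\Psi\sum_{j\ge1}(2/K)^j\le8\Psi/K$.

The weight in (c) is at most $b\Psi/(K-1)+8b\Psi/K\le10b\Psi/K$.
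\end{proof}

\section{Preprocessing}\label{prep}

This section and the next concern the faulty PRAM. Put $K=256$, $A=32K$ and $\varphi=(1-f_s)/2$. We may assume that $M$ is prime, at the cost of at most doubling it. Let $m\ge C(M+n\log^2n)$, where $C$ is a sufficiently large constant.

\stage{1} An auxiliary machine is set up.

The bits of each cell are divided into three equal \emph{tracks}. A write to one track copies the other two. The simulation of~\cite{CGP} is run on the first track. Its processors scan the physical memory, blank the other tracks, and record the fault pattern. The ideal machine they simulate computes the layout described next, and they write this layout to the other two tracks.

\stage{2} Short arrays are laid out on the second track.

An array is \emph{short} if it has $\cO(\log m)$ words. Cut the memory into intervals of length $C'\log m$, for a large constant $C'$. By averaging, a constant fraction of the intervals have at least a $\varphi$ fraction of their cells operational. Pack the arrays into these intervals, each array within one interval.

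A distance within an interval takes $\cO(\log\log m)$ bits, so one track of a cell holds $\lceil\sqrt{\log m}\,\rceil$ distances. Each array can therefore be indexed by a tree of constant depth, stored alongside it. Given the physical address of the root, any element is reached in constant time. There is room for arrays of total length $\Omega(m)$.

Every guest cell gets a \emph{record} of constant length. It holds the base value, a mask of the steps for which the cell has entries, and a pointer to an array for these entries, initially nil. Every guest processor gets an array of length $\cO(\log n)$. It holds the clock, the states, and pointers to the records of the cells at which the processor owns entries.

\stage{3} A directory is written on the third track.

We choose shifts $\sigma_1,\sigma_2,\dots$. For each guest address $c$, the pair consisting of $c$ and a pointer to its record is stored in cell $(c+\sigma_k)\bmod m$, for some $k$ called the \emph{depth} of $c$.

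The shifts are chosen greedily. Since $M\le\varphi m$, at least $\varphi m$ operational cells are always unused. A uniformly random shift sends each unplaced address to such a cell with probability at least $\varphi$, and it sends distinct addresses to distinct cells. So some shift places a $\varphi$ fraction of the unplaced addresses. Consequently,
\begin{equation}\label{e-depth}
\text{at most $M(1-\varphi)^k$ addresses have depth greater than $k$.}
\end{equation}
The numbers of addresses placed by all $m$ possible shifts form a cyclic convolution. It is computed by the Fast Fourier Transform, in $\cO(1)$ pieces so that it fits in the auxiliary machine. The $\cO(\log m)$ chosen shifts are kept in a short array.

\stage{4} A hierarchy of slots is built.

There are \emph{levels} $0,\dots,J$, where $J=\lfloor\log_K(16Kn)\rfloor$. Level $j$ consists of $N_j=N_0/4^j$ \emph{slots}. Consecutive levels are joined by bipartite graphs of bounded degree with the following property, for a constant $\eta>0$:

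\begin{quote}
A set $S$ of at most $\eta N_j$ slots of level $j$ has at least $A|S|$ neighbors in each adjacent level.
\end{quote}

Here $N_0$ is the least power of $4$ with $\eta N_0\ge16Kn$.

To obtain these graphs, use the construction of Gabber and Galil~\cite{GG}. For every square number of vertices it gives an explicit graph of bounded degree in which sets of at most half the vertices expand by a constant factor greater than $1$. A constant power of this graph on $N_j$ vertices expands sets of size at most $\eta N_j$ by the factor $4A$. Take its bipartite double cover and merge the vertices on one side in fours. The edges are then split into $\cO(1)$ matchings.

A slot of level $j$ has a \emph{team} of $j+1$ processors, which makes $\cO(n)$ processors in total. It has a record, whose address its team knows, with pointers to the records of its neighbors. It also has a linked stock of $\cO(\log n)$ spare arrays of length $\cO(\log n)$.

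\begin{lemma}\label{l-prep}
The preprocessing is deterministic and takes time $\frac mn\log^{\cO(1)}m$.
\end{lemma}

\begin{proof}
The arrays have total length $\cO(M+n\log^2n+\log m)$, so they fit. The layout is computed by prefix sums, coloring of bounded-degree graphs, and $\cO(\log m)$ convolutions. These need $m\log^{\cO(1)}m$ work and polylogarithmic depth. The auxiliary machine adds a factor $\cO(\log m)$.
\end{proof}

\section{Simulation Proper}\label{proper}

An \emph{attempt} to simulate an epoch has an integer parameter $\rho\ge1$. It keeps a counter $H$, initially $1$, which no clock ever exceeds. The \emph{age} of $p$ is $H-\tau(p)$.

Every guest processor is represented by a \emph{token} in some slot, and its array records which slot this is. A slot holds at most one token. The tokens start in level $0$, and the level of a token never exceeds its age. A token is \emph{at home} if its level equals its age and is positive.

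The attempt repeats the following $2W+J$ times: increase $H$ by $1$, then perform $\lceil8\ln(2K)\rceil$ rounds.

The teams can resolve conflicts in favor of the lowest row in constant time. The array of a cell or of a guest processor includes one flag for each row. A contending token at home, in row $r$, has its team raise the flags $r+1,\dots,H$. Contenders whose own flag is down write their names to a common place, and one of them wins. The flags are then lowered.

A round has four stages.

\stage{1} Tokens are lifted.

The matchings between levels $j$ and $j+1$ are processed one after another, first for all even $j$ and then for all odd $j$. Suppose the lower end of an edge holds a token of age greater than $j$, and the upper end is empty or holds a younger token. Then the contents of the two slots are exchanged.

\stage{2} Slots are reserved.

The matchings are processed again. Every token at home reserves empty, unreserved neighbors in the level below, until it has two. Only tokens that obtain two continue.

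\stage{3} Cells are located and locked.

For an execution by a token of age $a$, the team probes the first $\rho a$ directory positions of the address. The token drops out if the address is not found. For a retraction, a pointer to the record is already known. If the record has no array, one contender attaches an array from its slot's stock and stores in it a pointer back to the record. A contender of the lowest row then wins the cell.

\stage{4} Moves and alerts are made.

The winners whose moves are possible make them, and so do the continuing tokens with void moves. Neighboring entries are found from the mask. Each mover's token goes to its first reserved slot.

Each non-void mover then alerts the owner of the next entry of the cell, if there is one. Among the alerts to one processor, one from the lowest row wins. If it lowers the clock, the recipient's token is transferred to the sender's second reserved slot. Its new level then equals its new age.

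\medskip
A round takes time $\cO(\rho)$ and obeys the rules of Section~\ref{tentative}.

Call an epoch \emph{$\rho$-shallow} if, for each of its steps and each $a\ge1$, at most $n(2K)^{-a}$ true addresses of the step have depth greater than $\rho a$. Define the \emph{potential} of a token of age $a$ in level $j$ to be $K^a2^{a-j}$. Let $\Phi$ be the total potential at the start of a round.

\begin{lemma}\label{l-round}
A round never increases the total potential. If the epoch is $\rho$-shallow and $8n\le\Phi\le16Kn$, the round decreases it by at least $\Phi/8$.
\end{lemma}

\begin{proof}
Consider an exchange that lifts a token of potential $\omega$. This token loses $\omega/2$. The other token, if any, gains at most $\omega/(4K)$. So the total drops by at least $\omega/4$, and the two tokens are left with at most $\omega$ together. Let $g\ge0$ be the decrease in Stage~1. Charging each token to its last exchange shows that the exchanged tokens end the stage with potential at most $4g$.

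A mover of age $a$ has potential $K^a$ and puts at most two tokens, of potential $K^{a-1}$ each, into its reserved slots. So Stage~4 decreases the total by at least $\mu/2$, where $\mu$ is the potential of the movers. This proves the first claim.

Now assume the hypotheses of the second claim. All ages are at most $J$. At any time, the numbers $n_j$ of tokens in the levels satisfy $\sum_jK^jn_j\le\Phi$. Hence $n_j\le\eta N_j$, and the expansion property applies to any set of occupied slots of a level. Apart from the exchanged tokens, there are five kinds of tokens that may fail to move.

\emph{Tokens of age $0$.} Their potential is at most $n$.

\emph{Unexchanged tokens whose age exceeds their level.} While the edges between levels $j$ and $j+1$ are processed, the age in a lower slot never increases and the age in an upper slot never decreases. An empty slot counts here as having age $-\infty$. Afterwards, let $S$ be the set of tokens of age $a>j$ in level $j$. All their upper neighbors hold tokens of age at least $a$, and there are at least $A|S|$ such neighbors. Spread the potential of $S$ evenly over them. Summing over $a$, a token of age $a'$ in level $j+1$ receives at most
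\[
\frac1A\sum_{a\le a'}(2K)^a2^{-j}\le\frac4A\,(2K)^{a'}2^{-j-1},
\]
which is $4/A$ times its potential. The even and the odd values of $j$ together give at most $8\Phi/A$.

\emph{Tokens at home without two reservations.} Let $S$ be the set of these tokens in level $a$. All its lower neighbors are occupied or reserved, so $A|S|\le n_{a-1}+2n_a$. Multiplying by $K^a$ and summing bounds their potential by $(K+2)\Phi/A$.

\emph{Tokens at home that are irregular or obstructed.} Say that $p$ obstructs a regular processor $p'$ if their moves are at the same cell, and $p$ is in a lower row or is irregular and in the same row. Lemma~\ref{l-weight} applies with $b=1$. The potential of a token at home is $K^H$ times its weight, and $K^H\Psi\le\Phi$. So these tokens have potential at most $18\Phi/K$.

\emph{Regular tokens at home that do not find their cells.} They look for true addresses. Their potential is at most $\sum_{a\ge1}K^an(2K)^{-a}=n$.

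Every other token moves. Since $(K+10)/A+18/K<1/8$, we have $\mu\ge(\Phi-g)-4g-\Phi/8-2n$. The decrease in the round is at least
\[
g+\frac\mu5\ \ge\ \frac15\Bigl(\frac78\Phi-2n\Bigr)\ \ge\ \frac\Phi8 .
\]
\end{proof}

\begin{lemma}\label{l-attempt}
If the epoch is $\rho$-shallow, then all clocks exceed $2W$ at the end of the attempt.
\end{lemma}

\begin{proof}
The potential starts at $n$. Increasing $H$ multiplies it by $2K$. By Lemma~\ref{l-round}, the next $\lceil8\ln(2K)\rceil$ rounds take any value up to $16Kn$ to at most $8n$. So the potential never exceeds $16Kn$, and no age exceeds $J$. The final value of $H$ is $2W+J+1$.
\end{proof}

At the end of an attempt, a concurrent write tests whether all clocks exceed $2W$. If they do, the attempt \emph{succeeds}, and its results are true by Lemma~\ref{l-weight}(a). The states $q(p,W+1)$ and the last entries of the cells then provide the initial states and the base values of the next epoch. In either case the masks are cleared, the arrays are detached, and the guest processors and tokens are reset. Each slot does this for the cells to which it attached arrays, at most one per round. An attempt therefore takes time $\cO(\rho\log n)$.

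Let $\rho_0$ be a constant with $(1-\varphi)^{\rho_0}\le1/(8K^2)$. Each epoch is attempted with $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ until an attempt succeeds.

\begin{theorem}\label{t-det}
Let $M\ge n$ and $m\ge C(M+n\log^2n)$. After preprocessing in time $\frac mn\log^{\cO(1)}m$, a faulty Arbitrary CRCW PRAM with $n$ processors and $m$ cells deterministically simulates $T$ steps of an EREW PRAM with $n$ processors and $M$ cells in time
\[
\cO\Bigl((T+\log n)\Bigl(1+\log\frac Mn\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
If $(1-\varphi)^\rho\le n/(2KM)$, then $M(1-\varphi)^{\rho a}\le n(2K)^{-a}$ for all $a\ge1$. By~\eqref{e-depth}, every epoch is then $\rho$-shallow. So the doubling stops at some $\rho=\cO(1+\log\frac Mn)$. There are $\lceil T/W\rceil$ epochs.
\end{proof}

\begin{theorem}\label{t-rand}
In the setting of Theorem~\ref{t-det}, choose residues $u\ne0$ and $v$ modulo $M$ uniformly at random, and replace every guest address $c$ by $(uc+v)\bmod M$. For every fixed fault pattern, program and input, the simulation then takes time $\cO(T+\log n)$, both in expectation and with probability $1-\cO(\frac{\log n}n)$.
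\end{theorem}

\begin{proof}
Let $\rho\ge\rho_0$ and $\beta=(1-\varphi)^\rho$. Fix a step and $a\ge1$, and let $X$ count the relabeled true addresses of depth greater than $\rho a$. By~\eqref{e-depth}, $\E X\le n\beta^a\le\frac12n(2K)^{-a}$. Two distinct addresses are mapped to a uniform pair of distinct addresses, so the variance of $X$ is at most $\E X$. Chebyshev's inequality gives
\[
\Pr[X>n(2K)^{-a}]\le4(4K^2\beta)^a/n .
\]
Summing over $a$ and over the steps, an epoch fails to be $\rho$-shallow with probability $\cO(\beta W/n)$. The expected time of all attempts at an epoch other than the first is therefore at most
\[
\sum_{i\ge0}\cO(2^iW)\cdot(1-\varphi)^{2^i\rho_0}\,\frac Wn=\cO(W^2/n).
\]
The first attempt takes time $\cO(W)$. Sum over the epochs, and apply Markov's inequality to the time spent on the other attempts.
\end{proof}

\section{Simulation on Distributed Memory}\label{dmm}

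If nodes may be faulty, every operational node inspects all windows and lists the operational nodes in its own memory. This takes time $\cO(n)$. From then on we may work with $\cO(n)$ reliable nodes.

Put $\kappa=180$ and $\pi=1/(400\kappa)$. In this section $K$ is a sufficiently large constant power of $2$, and $\Lambda$ is a constant sufficiently large in terms of $K$.

\medskip\noindent{\bf Copies.}
A \emph{key} is a guest cell, or a pair $(p,s)$ of a guest processor and a step $s\le W$. There are three disjoint groups of $N$ nodes, called \emph{servers}, where $N$ is a power of $2$ and $8n\le N<16n$. A key $x$ has a \emph{copy} at server $h_i(x)$ of group $i$, for $i=1,2,3$.

The functions $h_i$ are drawn independently using the following result of Siegel~\cite{Siegel}; see also~\cite[Theorem~1 and Lemma~2]{Thorup}. For a universe of polynomial size and any constant $\epsilon>0$, there is a randomized construction, taking time and space $\cO(n^\epsilon)$, of a hash family with constant evaluation time that is $n^{\Omega(1)}$-wise independent with probability $1-\cO(n^{-2})$. One node draws the functions and broadcasts their tables. This completes the preprocessing.

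A set $X$ of keys is \emph{sparse} if, in every $S\subseteq X$, at least $\frac9{10}|S|$ keys have two copies at servers that each hold at most $\kappa$ keys of $S$. The next lemma is a standard count of subgraphs, as in~\cite{KLM,PR}.

\begin{lemma}\label{l-sparse}
A fixed set $X$ of at most $n$ keys is sparse with probability $1-\cO(n^{-2})$.
\end{lemma}

\begin{proof}
For $i<j$, consider the bipartite multigraph with an edge $\{h_i(x),h_j(x)\}$ for each $x\in X$. For $k=\cO(\log n)$, the expected number of its subtrees with $k$ edges is at most
\[
2\cdot4^kN^{k+1}n^kN^{-2k}\le2N2^{-k}.
\]
This is $\cO(n^{-2})$ for $k=3\log_2N$. For smaller $k$, the expected number of such trees with three further edges on their vertices is at most $2N2^{-k}((k+1)^2n/N^2)^3$. These terms sum to $\cO(n^{-2})$.

So, with the stated probability, every connected subgraph on $v$ vertices has at most $v+1$ edges, in each of the three graphs. Then any $v$ servers span at most $6v$ edges in total. At most $3|S|/\kappa$ servers hold more than $\kappa$ keys of $S$. Hence at most $18|S|/\kappa=|S|/10$ keys have two copies at such servers.
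\end{proof}

An epoch is \emph{good} if the following sets are sparse for every step $s$:
\begin{itemize}
\item the true cells of step $s$;
\item all pairs $(p,s)$;
\item the pairs (owner, step) of the true predecessors of the true entries of step $s$.
\end{itemize}
These sets do not depend on the hash functions. So an epoch is good with probability $1-\cO(W/n^2)$.

\medskip\noindent{\bf Representation.}
Every guest processor has a node that keeps its clock, its states and the locations of its entries. A copy of a cell holds a base value with a timestamp, some entries, and a mask of their steps. The current base value is present in at least two copies, with the latest timestamp. Every entry is stored in exactly two copies.

A copy of the key $(p,s)$ is called a \emph{note} and holds the name of a processor. It is written by a processor that creates an entry immediately after the entry of $p$ for step $s$.

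A retraction does not contact the servers of the cell. The deleted entry stays in its two copies as a \emph{debt}. For every copy with debts there is one \emph{item}, consisting of the name of the copy and the mask of its debts. The items are held by $\Lambda n$ nodes called \emph{keepers}, at most one item per keeper. A keeper with an item is \emph{busy}. Any two copies of a cell, with their debts subtracted, together contain exactly the current entries of the cell.

We need four subroutines. In them, $g$ denotes a universal hash function~\cite{CW} into $\Lambda^2n$ blank windows. It is drawn and broadcast afresh for each use.

\medskip\noindent{\bf Flushing.}
In a \emph{flush step}, every busy keeper writes its item to the window of the server holding the copy. Each server removes the debts named in the item it receives, and the keeper of that item becomes free. So every server with debts loses at least one.

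To \emph{flush}, make two flush steps, and then make further ones until the following test is passed. Take $\lfloor n/k\rfloor$ groups of $k=\lfloor\frac12\log_{100}n\rfloor$ nodes. Each of these nodes inspects a random keeper. The test is passed if every group sees a free keeper. It takes constant time.

If more than a $\frac1{100}$ fraction of the keepers are busy, a group sees only busy keepers with probability at least $n^{-1/2}$. The test is then passed with probability $\exp(-\Omega(\sqrt n/\log n))$. If at most $n$ keepers are busy, it is failed with probability at most $n\Lambda^{-k}=\cO(1/n)$.

\medskip\noindent{\bf Finding items.}
Every busy keeper writes the name $x$ of its copy, together with its own name, to window $g(x)$. A keeper that loses this write then marks the window with a collision sign. A processor interested in copy $x$ reads $g(x)$. Unless it sees the collision sign, it either finds the keeper or learns that the copy has no debts.

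\medskip\noindent{\bf Choosing a horizon.}
Every guest processor draws $U_p$ uniformly from $\{1,\dots,n\}$. The \emph{horizon} is
\[
H=\min_p\bigl(\tau(p)+\lceil\log_KU_p\rceil\bigr).
\]
An epoch will last $\cO(\log n)$ rounds, so these values lie in a range of size $\cO(\log n)$. The minimum is found in constant time by marking the values that occur and comparing all pairs.

Put $Z=K^H\Psi$. The term of $p$ is at most $h$ with probability $\min\{1,K^{h-\tau(p)}/n\}$ if $h\ge\tau(p)$, and with probability $0$ otherwise. Hence $\Pr[H\le h]\le K^h\Psi/n$ and $\Pr[H>h]\le\exp(1-K^h\Psi/n)$. It follows that
\begin{equation}\label{e-hor}
\Pr[Z<n/100]\le1/100,\qquad\Pr[Z>\lambda Kn]\le e^{1-\lambda}\ \ (\lambda>0),\qquad\E Z=\cO(n).
\end{equation}

\medskip\noindent{\bf Priority write.}
Guest processors in rows $r\le H$ each make at most three requests to write to windows. A request carries the name and the row of its sender. Its age $a=H-r$ is at most $\lceil\log_Kn\rceil$. For each age $a$ there are $\lceil\Lambda n/2^a\rceil$ teams of $a+1$ nodes, which makes $\cO(n)$ nodes in total.

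A request for window $v$ claims a random team of its age by a concurrent write. If it succeeds, the team marks the windows $g(v,r')$ for $r<r'\le H$. The request is then written to $v$, provided that it obtained a team and $g(v,r)$ is unmarked.

\begin{lemma}\label{l-prio}
For any fixed set of requests and any requested window $v$, with probability at least $1-6Z/(\Lambda n)$ the window receives a request of the lowest row among those for $v$.
\end{lemma}

\begin{proof}
Fix a request for $v$ of the lowest row $r$, and let $a$ be its age. At most $3Z/K^a$ requests have this age. So another request picks the same team with probability at most $3Z/(\Lambda n)$.

A request of age $a'$ can mark $a'\le K^{a'}$ pairs, so at most $3Z$ pairs can be marked in total. The pair $(v,r)$ is not among them. It collides with one of them with probability at most $3Z/(\Lambda^2n)$.

If neither event occurs, the fixed request is written and all requests for $v$ from higher rows are suppressed.
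\end{proof}

A round consists of the following stages. A participant that fails at some stage drops out of the round.

\begin{description}
\item[Stage 1:] Flush, and choose the horizon $H$. Every guest processor with clock at most $H$ becomes a \emph{participant} independently with probability $\pi$. Participants with void moves go directly to Stage~7.

\item[Stage 2:] A participant whose move is at cell $c$ makes a priority write to $g(c)$ and must win it.

\item[Stage 3:] It looks for the items of the three copies of $c$ and must see no collision sign. A retracting participant also claims two random keepers, and must obtain two distinct free ones.

\item[Stage 4:] An executing participant makes priority writes to the three servers of $c$ and must win two. From their masks and debts it determines whether the move is possible, and drops out if not. It fetches the base value and the preceding and following entries.

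\item[Stage 5:] The \emph{note key} of a retraction is its own pair $(p,s)$. The note key of an execution is the pair (owner, step) of the preceding entry, if there is one. A participant with a note key makes priority writes to the three servers of this key and must win two.

\item[Stage 6:] The \emph{targets} of a retraction are the processors named in its two notes. The target of an execution is the owner of the following entry, if any. The participant sends an alert to each target by a priority write. It must then see, in the window of each target, a row at most its own.

\item[Stage 7:] The remaining participants move. An execution clears the debts of its two copies, frees their keepers, stores the new entry in these copies, and writes its owner's name in the two notes. A retraction records two debts, in existing items or with the keepers it has claimed. Finally, all alerts delivered in Stage~6 take effect.
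\end{description}

After Stage~2 the participants are at distinct cells. So a keeper deals with at most one participant. A server deals with at most one from Stage~4 and one from Stage~5. Hence everything except flushing takes constant time, and a server receives at most one entry per round.

\begin{lemma}\label{l-legal}
Every round obeys the alert rule.
\end{lemma}

\begin{proof}
We use induction on the rounds. For an execution, the rule is enforced in Stage~6.

Suppose that $p$ retracts its entry $z$ for step $s$, and that the next entry $z'$ is settled. By Lemma~\ref{l-inv}(b), $z$ has been the predecessor of $z'$ ever since $z'$ was created. At that time the owner of $z'$ wrote its name in two notes of $(p,s)$. A later write to these notes would have put a new entry between $z$ and $z'$, so there has been none. Any two of the three notes therefore name the owner of $z'$ at least once. So this owner is a target, and Stage~6 enforces the rule.
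\end{proof}

\begin{lemma}\label{l-drift}
In a good epoch, given any history before a round, the expected total weight after the round is at most $\theta\Psi$, where $\theta=1-\pi/2$. The total weight after the round is always at most $2\Psi$.
\end{lemma}

\begin{proof}
A processor sends at most two alerts, so alerts add at most $2\Psi/K$ to the weight. This gives the second claim.

The keys that a processor would use in Stages~4 and~5 are determined before the round. Fix a row and one of these stages. The keys of the regular processors are distinct and lie in one of the sparse sets of a good epoch. For note keys of executions this holds because the cells are clean, so the preceding entries are true.

Thus at least $\frac45$ of the regular processors of each row have, for each of their keys, two servers that are each wanted in that stage by at most $\kappa$ regular processors of the row. Fix these servers, at most four for each such processor $p'$.

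Say that $p$ obstructs $p'$ if both of the following hold:
\begin{itemize}
\item $p$ is in a lower row than $p'$, or is irregular and in the same row;
\item $p$ has the same cell as $p'$, or wants one of the fixed servers of $p'$ in the same stage.
\end{itemize}
Lemma~\ref{l-weight}(c) applies with $b=6\kappa+1$. Call the unobstructed processors $p'$ \emph{favored}. They weigh at least
\[
\frac45\Bigl(1-\frac8K\Bigr)\Psi-\frac{10(6\kappa+1)}K\Psi\ \ge\ \frac34\Psi .
\]

A server has $\cO(\log n)$ debts, so a flush makes $\cO(\log n)$ tests. By the properties of the test and by~\eqref{e-hor}, with probability at least $0.97$ the flush leaves at most a $\frac1{100}$ fraction of the keepers busy and $n/100\le Z\le6Kn$. Condition on such an outcome. The processors with clocks above $H$ weigh at most $nK^{-H-1}\le100\Psi/K$. So the favored processors with clocks at most $H$ weigh at least $\frac23\Psi$.

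Suppose one of them participates. It moves unless one of the following events occurs.
\begin{itemize}
\item Another regular processor of its row that wants one of its fixed servers in the same stage participates. This has probability at most $4\kappa\pi=\frac1{100}$.
\item Its cell collides with a different cell in Stage~2, or one of its copies collides with the item of a different copy in Stage~3. This has probability at most $1/\Lambda^2+3/\Lambda$.
\item A keeper it claims is busy or is claimed twice. This has probability at most $\frac2{100}+4/\Lambda$.
\item A priority write fails to deliver a request of the lowest row to the window of its cell, of one of its fixed servers, or of one of its targets. There are at most seven such windows, and each stage uses fresh randomness. By Lemma~\ref{l-prio}, this has probability at most $7\cdot36K/\Lambda$.
\end{itemize}
These probabilities sum to less than $0.1$. A move removes a $1-1/K$ fraction of the mover's weight. For large $K$, the expected decrease is therefore at least
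\[
0.97\cdot\frac23\cdot0.9\,\pi\Bigl(1-\frac1K\Bigr)\Psi-\frac2K\Psi\ \ge\ \frac\pi2\Psi .
\]
\end{proof}

It remains to bound the time spent on flushing. Wrong entries may be concentrated on a few servers. However, a server accumulates many debts only if some entry is retracted long after its creation, and such retractions are rare.

\begin{lemma}\label{l-flush}
In a good epoch, the flush in any given round takes expected time $\cO(1)$.
\end{lemma}

\begin{proof}
Write $\Psi_t$ for the weight at the start of round $t$, and $H_t$ for the horizon of that round. Let $X(t_0,t_1)$ count the entries created in round $t_0$ and retracted in round $t_1$. Their owners are distinct and have clocks at most $H_{t_0}$ at the start of round $t_1$. Hence $X(t_0,t_1)\le K^{H_{t_0}}\Psi_{t_1}$. Lemma~\ref{l-drift} and~\eqref{e-hor} give
\begin{equation}\label{e-life}
\E X(t_0,t_1)\le2\theta^{t_1-t_0-1}\,\E\bigl[K^{H_{t_0}}\Psi_{t_0}\bigr]=\cO(n\theta^{t_1-t_0}).
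\end{equation}

Fix a round $t$. Let $Q_v$ be the number of debts at server $v$ after the first two flush steps of this round, and suppose $Q_v>0$. Let $t'<t$ be the last round whose flush left $v$ without debts. It exists because the epoch starts without debts. Put $\ell=t-t'$.

The first two flush steps of each of the rounds $t'+1,\dots,t$ removed a debt from $v$ each. So at least $2\ell+Q_v$ entries stored at $v$ were retracted in rounds $t',\dots,t-1$. At most $\ell$ of them were created in these rounds. The others, at least $\ell+Q_v$ in number, were created in distinct rounds before $t'$. Let the earliest of them be created in round $t_0$ and retracted in round $t_1$. Then $\lambda=t_1-t_0\ge\ell+Q_v$, so that $Q_v\le\lambda$ and $t-t_1\le\lambda$.

An entry is chosen in this way for at most two servers. By~\eqref{e-life},
\[
\E\sum_vQ_v^2\ \le\ 2\sum_{\lambda\ge1}\lambda^2\sum_{t_1=t-\lambda}^{t-1}\E X(t_1-\lambda,t_1)
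\ =\ \cO\Bigl(n\sum_{\lambda\ge1}\lambda^3\theta^\lambda\Bigr)\ =\ \cO(n).
\]
After $j\ge1$ further flush steps, at most $\sum_v\max\{Q_v-j,0\}\le\sum_vQ_v^2/j$ debts remain. This is at most $n$ once $j\ge\sum_vQ_v^2/n$, a threshold with constant expectation. From then on, each test is passed with probability $1-\cO(1/n)$.
\end{proof}

\begin{theorem}\label{t-dmm}
Let $M$ and $T$ be polynomial in $n$. An Arbitrary DMM with $n$ nodes can simulate $T$ steps of an EREW PRAM with $n$ processors and $M$ cells, without error, in expected time $\cO(T+\log n)$ after preprocessing. The preprocessing takes time $\cO(n^\epsilon)$, for any fixed $\epsilon>0$. If up to $fn$ nodes have static faults, for a constant $f<1$, the same holds with preprocessing time $\cO(n)$.
\end{theorem}

\begin{proof}
Run each epoch for $R=\cO(\log n)$ rounds, where $n\theta^RK^{2W}\le n^{-2}$. Then make $R$ flush steps, which remove all debts, and test whether all clocks exceed $2W$.

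If they do, the entries and states are true, by Lemmas~\ref{l-legal} and~\ref{l-weight}(a). Every server visits the at most $R$ copies in which it has stored entries. If a copy still has entries, the last one becomes its base value, stamped with the number of its step in the whole run. The masks are then cleared. The last true entry of a cell was in two copies, so the base values are represented as required.

Otherwise, all entries are discarded and the epoch is simulated one access at a time, in time $\cO(nW)$.

In a good epoch, Lemma~\ref{l-drift} and Markov's inequality show that some clock is at most $2W$ at the end with probability at most $n^{-2}$. By Lemma~\ref{l-flush}, the expected time of a good epoch is thus $\cO(W)$. Any epoch takes time $\cO(R^2+nW)$, and it fails to be good with probability $\cO(W/n^2)$. So each of the $\lceil T/W\rceil$ epochs takes expected time $\cO(W)$.
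\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, Sorting in $c\log n$ parallel steps, \emph{Combinatorica} 3 (1983).

\bibitem{BMS} P. Berenbrink, F. Meyer auf der Heide and V. Stemann, Fault-tolerant shared memory simulations, \emph{Proc. STACS}, 1996.

\bibitem{CW} J.L. Carter and M.N. Wegman, Universal classes of hash functions, \emph{J. Comput. Syst. Sci.} 18 (1979).

\bibitem{CDHR} B.S. Chlebus, K. Diks, T. Hagerup and T. Radzik, Efficient simulations between concurrent-read concurrent-write PRAM models, \emph{Proc. MFCS}, 1988.

\bibitem{CGI94} B.S. Chlebus, A. Gambin and P. Indyk, PRAM computations resilient to memory faults, \emph{Proc. ESA}, 1994.

\bibitem{CGI96} B.S. Chlebus, A. Gambin and P. Indyk, Shared-memory simulations on a faulty-memory DMM, \emph{Proc. ICALP}, 1996.

\bibitem{CGP} B.S. Chlebus, L. G\k{a}sieniec and A. Pelc, Deterministic computations on a PRAM with static processor and memory faults, \emph{Fundamenta Informaticae} 55 (2003); arXiv:1801.00237.

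\bibitem{Cole} R. Cole, B. Maggs and R. Sitaraman, Reconfiguring arrays with faults, part I: worst-case faults, \emph{SIAM J. Comput.} 26 (1997).

\bibitem{CMS} A. Czumaj, F. Meyer auf der Heide and V. Stemann, Shared memory simulations with triple-logarithmic delay, \emph{Proc. ESA}, 1995; and Contention resolution in hashing based shared memory simulations, \emph{SIAM J. Comput.} 29 (2000).

\bibitem{DM} M. Dietzfelbinger and F. Meyer auf der Heide, Simple, efficient shared memory simulations, \emph{Proc. SPAA}, 1993.

\bibitem{FW} M.L. Fredman and D.E. Willard, Surpassing the information theoretic bound with fusion trees, \emph{J. Comput. Syst. Sci.} 47 (1993).

\bibitem{GG} O. Gabber and Z. Galil, Explicit constructions of linear-sized superconcentrators, \emph{J. Comput. Syst. Sci.} 22 (1981).

\bibitem{GI} L. G\k{a}sieniec and P. Indyk, Efficient parallel computing with memory faults, \emph{Proc. FCT}, 1997.

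\bibitem{Indyk} P. Indyk, On word-level parallelism in fault-tolerant computing, \emph{Proc. STACS}, 1996.

\bibitem{Jef} D.R. Jefferson, Virtual time, \emph{ACM Trans. Program. Lang. Syst.} 7 (1985).

\bibitem{KLM} R.M. Karp, M. Luby and F. Meyer auf der Heide, Efficient PRAM simulation on a distributed memory machine, \emph{Algorithmica} 16 (1996).

\bibitem{KPRS} Z.M. Kedem, K.V. Palem, A. Raghunathan and P.G. Spirakis, Combining tentative and definite executions for very fast dependable parallel computing, \emph{Proc. STOC}, 1991.

\bibitem{LSW} B. Lubachevsky, A. Shwartz and A. Weiss, An analysis of rollback-based simulation, \emph{ACM Trans. Model. Comput. Simul.} 1 (1991).

\bibitem{PR} R. Pagh and F.F. Rodler, Cuckoo hashing, \emph{J. Algorithms} 51 (2004).

\bibitem{Siegel} A. Siegel, On universal classes of extremely random constant-time hash functions, \emph{SIAM J. Comput.} 33 (2004).

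\bibitem{Thorup} M. Thorup, Simple tabulation, fast expanders, double tabulation, and high independence, \emph{Proc. FOCS}, 2013; arXiv:1311.3121.

\bibitem{Upfal} E. Upfal, An $O(\log N)$ deterministic packet-routing scheme, \emph{J. ACM} 39 (1992).

\bibitem{UW} E. Upfal and A. Wigderson, How to share memory in a distributed system, \emph{J. ACM} 34 (1987).

\end{thebibliography}

\end{document}
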